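\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}

\title{Removing Almost All Envy-Relations with a Near-Linear Number of Queries:
A Randomized Proportional Cake-Cutting Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindner and Rothe proposed to rank proportional cake-cutting protocols by the number of ordered pairs of players that they keep free of envy. Proportionality costs $O(n\log n)$ Robertson--Webb queries for $n$ players. Envy-freeness costs $\Omega(n^2)$ queries, even for randomized protocols that may err.

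We show that almost all envy-relations can be removed at nearly the cost of proportionality. For positive nonatomic valuations, and with disconnected portions allowed, we give a randomized protocol that makes $O(n(\eps^{-1}\log n)^{c})$ queries, where $c$ is an absolute constant. It always divides the whole cake and is always exactly proportional. With probability at least $1-1/n$, all but $\eps n^2$ ordered pairs are exactly envy-free. The error probability cannot be dropped, since $q$ queries guarantee at most $2q+n$ envy-free-relations on every run. Nor can the polynomial dependence on $1/\eps$: for $q$ between $n$ and a small multiple of $n^2$, every proportional protocol with $q$ queries leaves $\Omega(n^3/q)$ envy-relations in expectation on some instance.
\end{abstract}

\section{Introduction}

A cake-cutting protocol divides a heterogeneous resource among $n$ players, whose valuations it learns by asking questions. The division is \emph{proportional} if every player values her portion at $1/n$ or more, and \emph{envy-free} if nobody prefers another portion to her own. These two goals have very different costs. Even and Paz~\cite{EP84} achieve the first with $O(n\log n)$ queries. The second needs $\Omega(n^2)$ queries~\cite{Pro09}, even if it is to be reached only with constant probability~\cite{FH26}.

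Lindner and Rothe~\cite{LR09} asked how close to envy-freeness an affordable proportional protocol can come. Their \emph{degree of guaranteed envy-freeness} (DGEF) counts the ordered pairs without envy in the worst case. They obtained $\lceil n^2/2\rceil+1$, about half of all pairs. At the time, affordable meant finite bounded. Bounded envy-free protocols have since been found~\cite{AM16}, and recently polynomial ones~\cite{MS26,FH26,Azi26}. The question of what can be achieved at about the cost of proportionality remains.

We show that, with randomization, one can achieve \emph{almost all} envy-free-relations. Our protocol asks a polylogarithmic number of queries per player on average. It is always proportional, and with high probability it leaves only a vanishing fraction of the pairs envious. More generally, for each fixed $0<\delta<1$, a budget of $n^{1+\delta}$ queries reduces the number of envy-relations to $n^{2-\Omega(\delta)}$, while $\Omega(n^{2-\delta})$ are unavoidable in expectation. The valuations are arbitrary positive nonatomic measures, as in~\cite{LR09}, and portions may be disconnected.

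Neither fairness requirement is relaxed in value, and this is what makes the problem difficult. If the valuations are nearly identical, almost no cake may be wasted, and an arbitrarily small error in the cuts can make half of the pairs envious. Different pairs of players may disagree at unrelated scales. Moreover, a typical player never evaluates most of the portions that she ends up not envying.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:degrees} states the main theorem and proves the two lower bounds. Section~\ref{sec:protocol} outlines the protocol, and Section~\ref{sec:proof} gives its details and analysis. Earlier work, including the sources of our techniques, is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Notation}
\label{sec:prelim}

The cake is $[0,1]$ and the players are $1,\dots,n$. Player $i$ has a valuation $v_i$, which is a nonatomic probability measure that is positive on every interval of positive length. A \emph{piece} is a finite union of intervals, and single points are ignored. A \emph{division} is a partition of the whole cake into pieces $A_1,\dots,A_n$, called portions.

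We use the queries of Robertson and Webb~\cite{RW98}. An evaluation query returns $v_i([x,y])$. A cut query returns the point $y$ at which $v_i([x,y])$ reaches a given value. Either query \emph{involves} the two points $x$ and $y$. A protocol may compute exactly with real numbers and draw uniform random reals. Only queries are counted.

\begin{definition}[\cite{LR09}]
An ordered pair $(i,j)$ with $i\neq j$ is an \emph{envy-relation} of a division if $v_i(A_i)<v_i(A_j)$, and an \emph{envy-free-relation} otherwise. A protocol is \emph{proportional} if on every run $v_i(A_i)\ge1/n$ for all $i$. Its \emph{DGEF} is the least number of envy-free-relations over all valuations and all runs.
\end{definition}

We write $u_i=n\,v_i$, so that a proportional share is worth $1$ and the cake is worth $n$. For $z\in\mathbb R^n$, let $\avg z=\frac1n\sum_i z_i$. Positive and negative parts are denoted by $z^+$ and $z^-$.

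\section{Degrees of Envy-Freeness under a Query Budget}
\label{sec:degrees}

A guarantee that covers every run is paid for relation by relation. This follows from an adversary argument in the style of~\cite{Pro09}.

\begin{proposition}
\label{prop:dgef}
A proportional protocol that makes at most $q$ queries has a DGEF of at most $2q+n$.
\end{proposition}

\begin{proof}
Consider any run on uniform valuations. All portions then have length $1/n$. If player $i$ is asked $q_i$ queries, the points involved split the cake into at most $2q_i+1$ intervals. In each of them, pick a portion that meets it, choosing $A_i$ if possible. If other portions meet the interval too, change $v_i$ by moving half of the picked portion's value there to the others, a positive amount to each. No answer changes. Now $v_i(A_i)\le1/n$, while every portion that was never picked is worth more than $1/n$. So $i$ has at most $2q_i+1$ envy-free-relations. Do this for all $i$.
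\end{proof}

Our main result is that a small error probability removes this barrier. Table~\ref{tab} compares it with earlier protocols.

\begin{theorem}
\label{thm:main}
There are a constant $c$ and a randomized protocol with the following properties, for all $n\ge2$, all $0<\eps<1$, and all positive nonatomic valuations.
\begin{enumerate}
\item Every run makes $O(n(\eps^{-1}\log n)^c)$ queries.
\item Every run returns a proportional division of the whole cake, with possibly disconnected portions.
\item With probability at least $1-1/n$, this division has at most $\eps n^2$ envy-relations.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Protocol & Queries & Envy-free-relations & Holds\\
\hline\hline
Divide and Conquer \cite{EP84,LR09} & $O(n\log n)$ & $\Theta(n\log n)$ & always\\ \hline
Lindner and Rothe \cite{LR09} & $O(n^3)$ & $\lceil n^2/2\rceil+1$ & always\\ \hline
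Aziz \cite{Azi26} & $O(n^6\log n)$ & $n(n-1)$ & always\\ \hline
Theorem~\ref{thm:main} & $n(\log n)^{O(1)}$ & $(1-o(1))\,n(n-1)$ & prob.\ $\ge1-1/n$\\ \hline
\end{tabular}
\caption{Proportional protocols and their numbers of envy-free-relations.}
\label{tab}
\end{table}

The proof is given in Section~\ref{sec:proof}. We first show that the dependence on $1/\eps$ has to be polynomial.

\begin{theorem}
\label{thm:lower}
Let $n\le q\le10^{-6}n^2$. For every randomized proportional protocol that makes at most $q$ queries, there are valuations on which the expected number of envy-relations is $\Omega(n^3/q)$.
\end{theorem}

\begin{proof}
Glue the ends of the cake together and let $\eta=n/(1000q)$. For each player $i$ independently, choose a uniformly random arc $H_i$ of length $\eta$. Let $g_i$ vanish outside $H_i$, and at position $t\in[0,\eta]$ in $H_i$ let it equal
\[
\frac{\eta}{\pi}\sum_{\ell\ge1}4^{-\ell}\xi_{i\ell}\sin(\pi\ell t/\eta),
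\]
where the $\xi_{i\ell}$ are independent and uniform on $[-1,1]$. Give $v_i$ the density $1+g_i'$, which lies in $[\frac12,\frac32]$. By proportionality, every portion has length at least $2/(3n)$. It suffices to prove the bound for these random valuations, with the random choices of the protocol fixed.

A query whose two points, as computed for the uniform valuation, miss $H_i$ receives the uniform answer. Call $i$ \emph{quiet} if she is asked at most $2q/n$ queries and all of them miss $H_i$. Fix the other valuations and compare with the run in which $v_i$ is uniform. This shows that one of her first $2q/n$ queries hits $H_i$ with probability at most $4q\eta/n=1/250$. At most $n/2$ players are asked more than $2q/n$ queries. So the set $Q$ of quiet players satisfies $\E|Q|\ge n/3$.

Condition on all answers, on $Q$, and on the valuations outside $Q$. For $i\in Q$, the arc $H_i$ is now uniform among the arcs that avoid her query points, and the $\xi_{i\ell}$ keep their distribution. At most $0.024n$ portions lie entirely within distance $2\eta$ of her query points. At most $1/\eta\le0.001n$ portions have length above $\eta$. Every other portion $A_j$ has a boundary point at distance more than $\eta$ from her query points, and this point is interior to $H_i$ with probability at least $\eta$.

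In that event, for $j\neq i$, the contribution of $g_i$ to $v_i(A_j)-v_i(A_i)$ is a nontrivial linear combination of values of $g_i$ at interior points of $H_i$. It is symmetrically distributed. It is also almost surely nonzero, since a nonzero signed measure on $(0,\eta)$ has a nonzero sine coefficient. So if $A_j$ is at least as long as $A_i$, then $i$ envies $j$ with probability at least $\eta/2$. The expected number of envy-relations is therefore at least
\[
\frac\eta2\,\E\Big[\frac{|Q|(|Q|-1)}2-\frac{|Q|\,n}{40}\Big],
\]
which is $\Omega(\eta n^2)$ by convexity.
\end{proof}

\section{A Proportional Protocol with Few Envy-Relations}
\label{sec:protocol}

\subsection{Conventions}

Until Section~\ref{sec:finish} we assume that
\begin{equation}
\label{eq:range}
n\ge n_0,\qquad \eps\le(\log n)^{-2},\qquad n\ge\eps^{-C},
\end{equation}
where $n_0$ and $C$ are large absolute constants. Implied constants do not depend on them. Our aim is to leave $O(\eps n^2)$ envy-relations in expectation, using $n\eps^{-O(1)}$ queries.

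A property holds for \emph{almost all} players, or pairs, of a given kind if the expected number of exceptions is $O(\eps n)$, or $O(\eps n^2)$, respectively. Events of probability $O(\eps)$ can thus be disregarded. We write \emph{whp} for ``with probability $1-n^{-\omega(1)}$.'' By~\eqref{eq:range}, this covers failure probabilities $e^{-\Omega(1/\eps)}$, and it permits union bounds over polynomially many events.

\subsection{The Three Stages}

The protocol passes through two intermediate objects. The first is an idealized division. Each player $j$ keeps a fraction $1-\rho$ of a portion $A_j$, and receives a share of the remainder that is worth $d_j$ to everybody.

\begin{definition}
\label{def:plan}
A \emph{plan} consists of a division $(A_j)$ with at most $n\eps^{-22}$ intervals, and numbers
\[
0<\rho<1,\qquad \eps^{25}\rho\le\sigma\le\rho,\qquad d_j\in[0,6\rho],\qquad t_k\in[1+\sigma,2],
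\]
with $\avg d\le\rho-\sigma$. The values $U_{kj}=(1-\rho)u_k(A_j)+d_j$ must satisfy $U_{kk}\ge t_k$ for all $k$, and $U_{kj}\le t_k+\eps^{16}\sigma$ for almost all pairs $(k,j)$.
\end{definition}

The surplus $\sigma$ may be arbitrarily small. What matters is that typical envy is much smaller still. The second object consists of actual cake.

\begin{definition}
\label{def:prep}
A \emph{prepared allocation} consists of disjoint pieces $B_1,\dots,B_n$, a \emph{reserve} $\mathcal R$ of further disjoint intervals with union $R$, a number $\sigma>0$, and a set of players declared \emph{content}. It has $n\eps^{-O(1)}$ intervals in total, and with $\kappa=\eps^{40}$ it satisfies:
\begin{enumerate}
\item[(a)] $u_k(B_k)\ge1+\sigma/2$ for all $k$.
\item[(b)] $u_k(B_j)+u_k(R)/(\eps n)\le u_k(B_k)$ for almost all pairs with $k$ content.
\item[(c)] $u_k(B_j)\le u_k(B_k)+2\eps^{16}\sigma$ for almost all pairs with $k$ not content.
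\item[(d)] Almost all players are content or regular. Player $k$ is \emph{regular} if she is not content, $\sigma n/2\le u_k(R)\le3\sigma n$, and the intervals of $\mathcal R$ that she values above $\kappa\sigma$ have total value at most $\kappa\sigma n$ to her.
\end{enumerate}
\end{definition}

\begin{figure}[ht]
\centering
\begin{tabular}{|lp{125mm}|}
\hline
{\bf Input:} & $n$ players and a parameter $\eps$ satisfying \eqref{eq:range}.\\
{\bf Output:} & A proportional division.\\[2mm]
{\bf Step 0.} & Find a proportional division into intervals $P_1,\dots,P_n$ by the Even--Paz protocol.\\
{\bf Step 1.} & Find a plan, or else stop and return $(P_i)$ (Lemma~\ref{lem:plan}).\\
{\bf Step 2.} & Carry out the plan by dealing small random intervals. This gives a prepared allocation (Lemma~\ref{lem:prep}).\\
{\bf Step 3.} & Add random pieces of the reserve to each $B_j$, reassign the resulting bundles, and let the recipients top them up to prescribed values. Give all unused cake to player~1 (Lemma~\ref{lem:exact}).\\
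{\bf Step 4.} & Let each player evaluate her portion. Return the division if it is proportional.\\[1mm]
\multicolumn{2}{|p{142mm}|}{If a step cannot be executed, the query budget $n\eps^{-O(1)}$ runs out, or the test in Step~4 fails, return $(P_i)$.}\\
\hline
\end{tabular}
\caption{The basic protocol.}
\label{fig}
\end{figure}

\begin{remark}
Two features of the protocol in Figure~\ref{fig} deserve comment.
\begin{enumerate}
\item It is proportional and finite bounded by construction. Indeed, a truthful player receives a proportional share whatever the others report.
\item The random pieces in Step~3 are what make the comparisons exact. Two players may disagree about the value of a top-up. They typically disagree much more about a long sequence of random pieces of the same kind. This spreads out their comparisons so widely that a top-up rarely reverses one. The effect occurs for each pair at its own scale, which the protocol never needs to learn.
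\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Apart from the symbols in Definitions~\ref{def:plan} and~\ref{def:prep}, notation is local to each subsection.

\subsection{Tools}

We use the Chernoff bounds, Kolmogorov's maximal inequality, and Bernstein's inequality. The last says that a sum of independent terms bounded by $x$, with variance at most $V$, deviates from its mean by $t$ with probability at most $2\exp(-\Omega(\min\{t^2/V,\,t/x\}))$. We also need the following known facts.

\begin{enumerate}
\item[(F1)] An interval can be divided among $k$ players with integer demands summing to $D$, so that each gets at least her demanded fraction, using $O(k\log D)$ queries and cuts~\cite{CF20}.

\item[(F2)] A vertex of a polytope $\{z\ge0:Mz=b\}$ with $r$ equations has at most $r$ nonzero coordinates. Every point of the polytope is the mean of a random vertex.

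\item[(F3)] Let $z_r$ be independent bounded random vectors, $\xi_r$ independent random signs, and $\psi$ a $1$-Lipschitz function with $\psi(0)=0$. By symmetrization and contraction \cite[Lemma~6.3 and Theorem~4.12]{LT91},
\[
\E\sup_{\|a\|_1\le1}\Big|\sum_r\big(\psi(\langle a,z_r\rangle)-\E\psi(\langle a,z_r\rangle)\big)\Big|\le4\,\E\Big\|\sum_r\xi_rz_r\Big\|_\infty .
\]

\item[(F4)] Let $X,X'$ be independent copies of a real random variable and let $L>0$. A sum of $K$ independent copies lies in any given closed interval of length $L$ with probability
\[
O\Big(\big(K\,\E\min\{(X-X')^2/L^2,\,1\}\big)^{-1/2}\Big).
\]
This is Esseen's form of the Kolmogorov--Rogozin inequality~\cite{Ess68}.
\end{enumerate}

A \emph{random arc of value $t$} for player $i$ in an interval $I$ is obtained as follows. Glue the ends of $I$ together, draw a point from $u_i$ restricted to $I$, and proceed to the right until the $u_i$-value is $t$. This takes $O(1)$ queries. The arc covers each point of $I$ with probability $t/u_i(I)$.

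A \emph{$D$-sample} contains each ordered pair of indices independently with probability $D/n$. We always have $D\ge\eps^{-2}$, so whp each index occurs in $O(D)$ sampled pairs.

\begin{lemma}
\label{lem:sample}
Fix $n^{O(n)}$ functions $\varphi$ from pairs to $[0,1]$, and let $E$ be a $D$-sample. Whp, for each $\varphi$, each of the numbers $\sum_E\varphi$ and $\frac Dn\sum_{i,j}\varphi(i,j)$ is at most twice the other plus $O(n\log n)$.

In particular, attach to each pair a fixed linear inequality in $O(n)$ common variables. Whp, every point that violates at most $\eps Dn$ sampled inequalities violates $O(\eps n^2)$ inequalities in all.
\end{lemma}

\begin{proof}
Use the Chernoff bounds and a union bound. For the second statement, recall that $n^{O(1)}$ affine functions of $O(n)$ variables have $n^{O(n)}$ sign patterns.
\end{proof}

\subsection{Finding a Plan}

\begin{lemma}
\label{lem:plan}
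With $n\eps^{-O(1)}$ queries, and except with probability $O(\eps)$, Step~1 either finds a plan or stops with almost all pairs envy-free in $(P_i)$.
\end{lemma}

\begin{proof}
Let $\gamma=\eps^{20}$. A \emph{state} consists of a division $(A_j)$, a number $\tau\in\{1,\frac12,\frac14,\dots\}$, and numbers $d_j\in[0,2]$ with $\avg d\le1-\tau$. Write $u_{kj}=u_k(A_j)$ and $V_{kj}=\tau u_{kj}+d_j$. The initial state has $A_j=P_j$, $\tau=1$, and $d=0$.

\medskip\noindent\emph{Prices suffice.}
We will find a state with at most $n\eps^{-22}$ intervals and a number $0<g\le\gamma\eps^2$, where $g\ge\gamma\eps^2/2$ if $\tau<1$. We will also find numbers $p_j,a_j$ of absolute value $O(g/\eps)$ such that
\begin{equation}
\label{eq:prices}
\begin{gathered}
\avg p\ge\eps g/2,\qquad a_k\ge-\eps^2g\ \text{ and }\ V_{kk}-p_k\ge1+a_k\ \text{ for all }k,\\
V_{kj}-p_j\le1+a_k+O(\gamma g/\eps)\ \text{ for almost all pairs.}
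\end{gathered}
\end{equation}
These yield a plan. Put $r=g/\eps^2\le\gamma$, $\sigma=\eps^2g$, and $\rho=1-(1-r)\tau$, and use the numbers
\[
d_j^*=(1-r)d_j+r-p_j+3\sigma,\qquad t_k=1+a_k+3\sigma-\eps^{16}\sigma/2 .
\]
Then $U_{kj}=1+(1-r)(V_{kj}-1)-p_j+3\sigma$. Since $rg/\eps\le\gamma g/\eps=\eps^{17}\sigma$, the conditions on $U$ and $t$ follow from~\eqref{eq:prices}. Also $d^*\ge0$ and $\avg d^*\le\rho-\eps g/2+3\sigma\le\rho-\sigma$. If $\tau=1$, then $\rho=r=\sigma/\eps^4$ and $d_j^*\le2\rho$. If $\tau<1$, then $\rho\ge\frac12$, $d_j^*\le3$, and $\sigma\ge\eps^{24}/2$. So Definition~\ref{def:plan} is met.

\medskip\noindent\emph{Balanced samples.}
With $O(\log n)$ queries, player $i$ can draw a probability vector $w$ with at most two nonzero entries such that
\begin{equation}
\label{eq:balanced}
\sum_jw_j\,u_i(P_j)=1\quad\text{always},\qquad \E w_j=1/n\quad\text{for all }j.
\end{equation}
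To do so, take a balanced binary tree whose leaves are the $P_j$ from left to right. One query gives the mean value of the leaves below a node. Start with weight $1$ at the root. At each level, pass the weights to the children in proportion to their numbers of leaves. Then use (F2) to reduce the support to two nodes, preserving the total weight, the weighted mean value, and the expectation of each weight.

Each player draws $K=\lceil\gamma^{-3}\rceil$ independent vectors $w^{i1},\dots,w^{iK}$ in this way.

\medskip\noindent\emph{A linear program.}
Given a state, let $E$ consist of all pairs $(i,i)$ and a fresh $\eps^{-2}$-sample. For the initial state, add all $(i,j)$ with $w_j^{i\ell}>0$ for some $\ell$. Query $u_{ij}$ on $E$. Maximize $\lambda'$ over nonnegative variables $x_{ij}$ (for $(i,j)\in E$), $y_i$, and $d_i'$, subject to
\[
\tau\Big(\sum_jx_{ij}u_{ij}+y_i\Big)+d_i'\ge1+\lambda',\qquad
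\sum_ix_{ij}+\avg y\le1,\qquad \avg d'\le1-\tau .
\]
Here $y_i$ stands for the fraction $y_i/n$ of the whole cake. By duality there are $\alpha_i,q_j,\beta\ge0$ with
\begin{equation}
\label{eq:dual}
\avg\alpha=1,\quad \alpha_iu_{ij}\le q_j\text{ on }E,\quad \alpha_i\le\min\{\avg q,\beta\},\quad \tau\avg q+(1-\tau)\beta=1+\lambda' .
\end{equation}
In particular, $\alpha_i\le1+\lambda'$. We distinguish two cases according to the optimum $\lambda'\ge0$ for the initial state.

\medskip\noindent{\bf Case 1:} $\lambda'>n^{-5}$.
We first explain how to turn a solution into a division $(A_i')$ with $u_i(A_i')\ge\sum_jx_{ij}u_{ij}+y_i-n^{-10}$. By raising the $x_{jj}$, assume that every portion is fully used. Build a balanced binary tree on the $N$ intervals of the current division, and give player $i$ the share $y_i/n$ of the root. Pass the shares down level by level. At each level, use (F2) to keep at most $N+n$ nonzero shares, preserving each player's value and each node's total. At the leaves, add the shares $x_{ij}$ and apply (F2) once more.

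Every interval now has a nonzero share, so the intervals with several sharers carry at most $2n$ shares together. Round these shares down to multiples of $n^{-12}$, give the excess to any sharer, and apply (F1). Each player loses at most $n^{-11}$. The procedure takes $O(N\log N)$ queries and adds $O(n\log n)$ intervals.

The triple $(A',\tau,d')$ has $V_{ii}\ge1+\lambda$ for all $i$, where $\lambda=\lambda'-n^{-10}$. While $\lambda>\gamma\eps^2$, replace $(\tau,d',\lambda)$ by $(\tau/2,(d'+1)/2,\lambda/2)$. Then cap each $d_i'$ at $2$. The result is a state with $V_{ii}\ge1+\lambda$. Solve the program for this state, and repeat all of the above as long as $\lambda'>(1+\gamma)\lambda$.

Throughout we have $\lambda\ge n^{-5}/2$, so each round multiplies $\lambda/\tau$ by at least $1+\gamma/2$. Averaging $V_{ii}\ge1+\lambda$ shows that $\lambda/\tau\le n$. Hence there are $O(\gamma^{-1}\log n)$ rounds and at most $n\eps^{-22}$ intervals. At the end, $\lambda\le\lambda'\le(1+\gamma)\lambda$, and $g=\lambda$ lies in the required range.

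Take the last dual solution. Put $s_i=1+\lambda'-\alpha_i\ge0$, so that $\avg s=\lambda'$, and put $Q_j=\tau q_j+\beta d_j$. By~\eqref{eq:dual} and Lemma~\ref{lem:sample}, $\alpha_kV_{kj}\le Q_j$ holds for $k=j$ and for almost all pairs. So the numbers $Q_j-\alpha_j(1+\lambda)$ are nonnegative. Their average is at most $\lambda'-\lambda\le\gamma g$, so almost all of them are at most $\gamma g/\eps$.

Let $X$ consist of the $\lceil\eps n\rceil$ players with the largest $s_i$. Set $a_i=0$ on $X$, set $a_i=s_i\le\lambda'/\eps$ elsewhere, and let $p_i=\lambda-a_i$. Then $V_{kk}-p_k\ge1+a_k$ and $\avg p\ge\lambda-(1-\eps)\lambda'\ge\eps g/2$. For almost all pairs outside $X$,
\[
V_{kj}\le\frac{\alpha_j(1+\lambda)+\gamma g/\eps}{\alpha_k}
=1+\lambda+s_k-s_j+O(\gamma g/\eps+g^2/\eps^2).
\]
As $g^2/\eps^2\le\gamma g$, this proves~\eqref{eq:prices}.

\medskip\noindent{\bf Case 2:} $\lambda'\le n^{-5}$.
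Now the available surplus may be too small for any rounding. From~\eqref{eq:dual} we get $\alpha_i\ge1-n\lambda'$, $q_j\ge\alpha_j$, and $\sum_j(q_j-\alpha_j)=n\lambda'$. Hence
\begin{equation}
\label{eq:flat}
u_{ij}\le1+4n^{-4}\quad\text{on }E.
\end{equation}
Call $(i,j)$ \emph{low} if $u_{ij}<1-1/n$. By~\eqref{eq:balanced} and~\eqref{eq:flat}, each balanced sample puts weight at most $4n^{-3}$ on low pairs, so the total weight on low pairs is less than $1$. On the other hand, a row or column of $(u_{ij})$ with at least $\eps n/2$ low pairs receives expected weight at least $\eps K/2$ on them, and hence weight at least $1$ whp. So we may assume that every row and column has fewer than $\eps n/2$ low pairs.

Find a perfect matching $\pi$ in $E$ of maximum total value. Duality gives $s,p\in\mathbb R^n$ with $\avg p=0$ and
\[
u_{ij}\le1+s_i+p_j\quad\text{on }E,
\]
with equality on $\pi$. By Lemma~\ref{lem:sample}, the inequality holds for almost all pairs. Put $g=\avg s$. The matching has value $n(1+g)$, so $0\le g\le4n^{-4}$. The diagonal gives $p_i\ge-s_i$, so $\avg|p|\le2\avg s^+$.

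We next show that $s^-$ is small. For arbitrary $(s,p)$ with $\avg p=0$, let
\[
F(s,p)=\sum_{i,\ell}\big(s_i+\langle w^{i\ell},p\rangle\big)^- .
\]
For fixed $(s,p)$, Jensen's inequality gives $\E F\ge K\|s^-\|_1$. Apply (F3) to the vectors formed by the $i$th unit vector followed by $w^{i\ell}$. Each coordinate of their signed sum has variance at most $K$ and terms bounded by $1$. So the expected supremum of $|F-\E F|$ over $\|s\|_1+\|p\|_1\le1$ is $O(\sqrt{K\log n})$. Except with probability $O(\eps)$, the supremum is at most $\gamma K$. Our dual solution has $F=0$ by~\eqref{eq:balanced}, so homogeneity gives $\|s^-\|_1\le\gamma(\|s\|_1+\|p\|_1)$. Consequently
\[
\avg s^-\le5\gamma g,\qquad g\le\avg s^+\le2g,\qquad \avg|p|\le4g .
\]

If $g=0$, then $s=p=0$. Thus $u_{ij}\le1\le u_{ii}$ for almost all pairs, and we stop. Otherwise give $A_i=P_{\pi(i)}$ to player $i$, and rename $p_{\pi(i)}$ as $p_i$. Then $u_i(A_i)=1+z_i$ with $z_i=s_i+p_i$. Let $X$ contain the $\lceil\eps n\rceil$ players with the largest $s_i$, and all players with $s_i<-\eps^2g$ or $|p_i|>g/\eps$. We have $|X|=O(\eps n)$ and $\sum_Xs_i\ge(\eps-5\gamma)gn$. Outside $X$ we have $s_i\le2g/\eps$.

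It remains to spread out the large $z_i$ by transfers within $X$. A player $i\in X$ gives $\lfloor z_i/((1+\gamma)g)\rfloor$ transfers if $z_i>0$, and receives $\lfloor-z_i/g\rfloor$ transfers if $z_i<0$. This makes $O(n)$ transfers. For each, her partner is uniform among those other members of $X$ for which the receiver and the giver's interval do not form a low pair. There are at least $\eps n/3$ such partners. So whp each partner is found in $1/\eps$ trials, and everyone serves as a partner $O(1/\eps)$ times.

In a transfer, the receiver draws $\lceil1/(\gamma\eps)\rceil$ random arcs of value $g$ in the giver's interval, and takes the one that the giver values least. By~\eqref{eq:flat}, an arc costs the giver at most $(1+2/n)g$ in expectation. It therefore costs at most $(1+\gamma)g$ with probability at least $\gamma/3$, and whp the chosen arc does. Two independent arcs meet only if one contains the start of the other, which has probability $O(g)$. Since $g\le4n^{-4}$, all arcs are disjoint except with probability $O(\eps)$.

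For $i\in X$, set $a_i=0$ and redefine $p_i$ as $z_i$, plus $g$ for each transfer received, minus $(1+\gamma)g$ for each transfer given. Then $|p_i|=O(g/\eps)$, and her new portion is worth at least $1+p_i$ to her. Outside $X$, the portions are unchanged, and we set $a_i=s_i$. Now $\sum_ip_i\ge\sum_Xs_i-O(\gamma gn)\ge\eps gn/2$, so~\eqref{eq:prices} holds.
\end{proof}

\subsection{Carrying Out the Plan}

Many small random intervals form a faithful sample of the cake for a player whose value is spread out. A player whose value is concentrated can instead take a large bonus at little cost to the others.

\begin{lemma}
\label{lem:prep}
With $n\eps^{-O(1)}$ queries, a plan can whp be turned into a prepared allocation.
\end{lemma}

\begin{proof}
Put $\zeta=\eps^{45}$, $\tau=1-\rho$, $T=\lceil\zeta^{-3}\rceil$, and $x=n/\lceil n/(\zeta^4\rho)\rceil$. Thus $\zeta^4\rho/2\le x\le\zeta^4\rho$ and $\zeta\rho\le\eps^{20}\sigma$.

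\medskip\noindent\emph{Cells.}
Draw $T$ players uniformly with replacement. For each, consider a grid of $n/x$ marks at spacing $x$ in her measure $u_i$, with an independent uniform offset. These marks and the endpoints of the intervals of the plan split the cake into \emph{cells}. The grids may be enormous and are not queried in advance. The cell at a given point or mark can be found with $O(T)$ queries. A cell is \emph{heavy} for $k$ if she values it at $x$ or more, and \emph{light} otherwise. It is \emph{crowded} if more than $n/(\eps T)$ players value it at $x/2$ or more.

A fixed point $z$ lies in a crowded cell with probability at most $2e^{-1/(8\eps)}$. Indeed, on one side of $z$, such a cell contains the shortest interval from $z$ that more than $n/(2\eps T)$ players value at $x/4$ or more. This interval does not depend on the grids, and each grid hits its interior with probability at least $1/(8\eps T)$. By Fubini's theorem and Markov's inequality, whp the crowded cells carry at most a fraction $1/n$ of each $u_k$, and of each restriction of $u_k$ to $A_k$.

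\medskip\noindent\emph{Bonuses.}
Each player draws $b=\lceil\rho/(x\zeta\eps^4)\rceil$ random arcs of value $x/2$ in the cake. An arc $J$ is \emph{admissible} if it lies inside a cell and
\[
\sum_{j:\,A_j\neq\emptyset}\frac{u_j(J\cap A_j)}{u_j(A_j)}\le\frac{4x}\zeta .
\]
The sum has mean at most $x/2$, so this inequality fails with probability at most $\zeta/8$. Let $W$ be the union of the admissible arcs.

Given the cells, the expected number of admissible arcs that cover a point is at most $bx/2$. If its cell is not crowded, the expected number is at most $bx/(2\eps T)\le\zeta\rho$. Hence $\E u_k(W)\le2\zeta\rho n$ and $\E u_k(W\cap A_k)\le2\zeta\rho\,u_k(A_k)$, even if overlaps are counted with multiplicity. One admissible arc takes at most a fraction $4\zeta^3\rho$ of $u_k(A_k)$, and is worth less than $x$ to $k$ if it lies in a light cell. So whp, for all $k$,
\begin{equation}
\label{eq:W}
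u_k(W\cap A_k)\le3\zeta\rho\,u_k(A_k),\qquad u_k(W\cap\text{light cells of }k)\le3\zeta\rho n .
\end{equation}

The starting point of an arc is independent of the grids and of the other arcs. Whp it lies in an uncrowded cell and in at most $1/\eps$ other admissible arcs. So no point is covered more than $2/\eps$ times. Cut $W$ at all endpoints of admissible arcs, and divide each segment proportionally among the arcs that cover it. What a player receives for her arcs is her \emph{bonus}. Each of her admissible arcs contributes at least $\eps x/4$.

Declare a player content if her bonus is worth at least $2\rho/\eps^2$ to her. Call $k$ \emph{diffuse} if her heavy cells have total value less than $\zeta n$. If $k$ is not diffuse, each of her arcs is admissible with probability at least $\zeta/2-\zeta/8$. Whp she then has at least $\zeta b/4$ admissible arcs, and a bonus of at least $\rho/(16\eps^3)$. So every player who is not content is diffuse.

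\medskip\noindent\emph{Dealing.}
The intervals that remain of the cells after removing $W$ are called \emph{atoms}. An atom is heavy or light according to its cell. Select each atom independently with probability $\rho$. An atom is identified by the mark or arc endpoint at which it starts, so only the selected atoms need to be located. Whp there are $n\eps^{-O(1)}$ of them.

Label each selected atom independently. It gets label $j$ with probability $d_j/(\rho n)$, the label ``reserve'' with probability $\sigma/\rho$, and no label otherwise. Each player $k$ \emph{withdraws} the $K_0=\lceil\zeta\rho/x\rceil$ selected atoms of $A_k$ that she values most, or all of them if there are fewer. The other selected atoms go where their labels say. Thus $B_k$ consists of the unselected and withdrawn atoms of $A_k$, the atoms dealt to $k$, and her bonus.

\medskip\noindent\emph{A player's own piece.}
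Let $u=u_k(A_k\setminus W)$ and $w=\max\{1,\tau u\}$. We claim that whp $k$ retains value at least $\tau u-\zeta\rho w$ from $A_k\setminus W$. Call an atom of $A_k$ big if she values it above $8xw/\zeta$. If $\tau\ge\frac12$, there are at most $\zeta/(4x)$ big atoms, so whp at most $K_0$ of them are selected. If $\tau<\frac12$ and more than $K_0$ are selected, she withdraws value at least $8\rho w\ge\tau u$, and the claim holds. So suppose that she keeps all big atoms. The unselected part of the other atoms has variance at most $\rho\tau u\cdot8xw/\zeta\le8\zeta^3\rho^2w^2$, and Bernstein's inequality proves the claim. By~\eqref{eq:W} and $U_{kk}\ge t_k$, she retains at least $t_k-d_k-O(\zeta\rho)$.

Let $k$ be diffuse. Her light atoms have total value between $(1-4\zeta)n$ and $n$. The light atoms withdrawn by all players are worth at most $nK_0x\le2\zeta\rho n$ to her. So whp the light atoms that are selected and not withdrawn are worth $(1\pm O(\zeta))\rho n$. The labels are independent of the withdrawals. By Bernstein's inequality, whp she is dealt value at least $d_k-O(\zeta\rho)$, and her light atoms in the reserve are worth between $\sigma n/2$ and $2\sigma n$. Therefore
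\begin{equation}
\label{eq:own}
u_k(B_k)\ge
\begin{cases}
t_k+2\rho/\eps^2-O(\rho)&\text{if $k$ is content,}\\
t_k-O(\zeta\rho)&\text{otherwise.}
\end{cases}
\end{equation}
This gives (a). For diffuse $k$, the heavy atoms in the reserve have expected value at most $\zeta\sigma n$. Since $x\le\kappa\sigma$ and $\zeta/\kappa=\eps^5$, Markov's inequality gives (d).

\medskip\noindent\emph{The other pieces.}
Let $h=\zeta$ if $k$ is diffuse, and $h=1$ otherwise. We claim that
\[
\sum_{j:\,U_{kj}\le3}\E\big(u_k(B_j)-U_{kj}\big)^+=O(h\rho n).
\]
The unselected light atoms of $A_j$, and the light atoms labeled $j$, each have a total value with standard deviation $O(\sqrt{\rho x})=O(\zeta\rho)$. The latter total has mean at most $d_j$. A heavy atom of value $a$ contributes at most $2\rho a$ to the sum: it is selected with probability $\rho$, and otherwise it exceeds its planned contribution $\tau a$ by $\rho a$. The heavy atoms have total value at most $hn$. Finally, withdrawn light atoms and bonuses contribute at most $4\zeta\rho n$ in expectation. This proves the claim.

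Thus $u_k(B_j)\le t_k+\eps^{16}\sigma+O(h\rho/\eps)$ for almost all pairs. Also $\E u_k(R)\le\rho n$, so $u_k(R)\le\rho n/\eps$ for almost all $k$. Together with~\eqref{eq:own}, these bounds give (b) and (c).
\end{proof}

\subsection{From Small Envy to No Envy}

\begin{lemma}
\label{lem:exact}
With $n\eps^{-O(1)}$ queries, a prepared allocation can whp be turned into a proportional division in which almost all pairs are envy-free.
\end{lemma}

Fix a prepared allocation, and call the intervals of $\mathcal R$ atoms. Put $K=\lfloor|\mathcal R|/(3n)\rfloor$ and $m=\lfloor\eps^{11}K\rfloor$. If some player is regular, then $|\mathcal R|\ge(\frac12-\kappa)n/\kappa$. So if $K<\eps^{-39}$, nobody is regular, and by (a), (b), and (d) it suffices to give each $B_k$ to $k$ and the rest to player~1. Assume from now on that $K\ge\eps^{-39}$.

\subsubsection*{The construction}

Put the atoms in random order, and independently make a \emph{coin} from each. With probability $\frac12$ the coin is the whole atom. Otherwise, choose a uniformly random player, draw a point from her measure restricted to the atom, and take the part of the atom to the left of this point. Then proceed as follows.

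\begin{enumerate}
\item Set aside $m$ coins with union $Y$, and let $\tilde u_k=u_k/u_k(Y)$. Add $K$ coins to each $B_j$, obtaining $B_j'$. For each player, concatenate $m$ further coins into a \emph{row}. Define
\[
e_{kj}=\tilde u_k(B_j')-\tilde u_k(B_k').
\]
Player $k$ is \emph{active} if she is not content and $u_k(Y)\le\sigma/2$. An inactive player $k$ keeps $B_k'$.

\item Call a pair $(i,j)$ of distinct active players \emph{allowed} if $-1\le e_{ij}\le\eps^3$. Draw an $\eps^{-3}$-sample $E$ and query $e_{ij}$ on it. Find a doubly stochastic matrix $f$ of maximum weight on the active players, supported on the diagonal and the allowed pairs of $E$. An allowed pair has weight $e_{ij}$ and capacity $f_{ij}\le\eps^2$. A diagonal entry has weight $-\eps^3$ and no capacity bound. By duality there are numbers $\theta_i,y_j$ such that
\begin{equation}
\label{eq:cs}
\begin{aligned}
e_{ij}+y_j&\le\theta_i&&\text{if $(i,j)\in E$ is allowed and }f_{ij}<\eps^2,\\
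e_{ij}+y_j&\ge\theta_i+\eps^3\,\mathbf 1[i=j]&&\text{if }f_{ij}>0 .
\end{aligned}
\end{equation}
Draw a permutation $\pi$ with $\Pr[\pi(i)=j]=f_{ij}$, using Birkhoff's theorem.

\item Sort the $\theta_i$ and call every $\lceil\eps n\rceil$th of them a \emph{pivot}. Let $\phi(t)$ be the length of the set of reals below $t$ that lie within $2\eps^2$ of a pivot. Then $\phi$ is nondecreasing and $1$-Lipschitz, and $0\le\phi\le4\eps$. Draw one number $\omega$ uniformly from $[\frac14,\frac12]$, and set $\vartheta_i=\phi(\theta_i)+\omega$.

\item For active players $h$ and $i$, let $S_{hi}$ be the initial segment of the row of $i$ with
\[
\tilde u_h(S_{hi})=\vartheta_h-e_{h\pi(i)},
\]
if there is one. An active player $i$ receives $B'_{\pi(i)}$, together with $S_{ii}$ if it exists. Unused cake goes to player~1.
\end{enumerate}

Only the segments $S_{ii}$ are queried, so whp the cost is $n\eps^{-O(1)}$. The division is proportional: since $e_{i\pi(i)}\ge-1$, an active player loses at most $u_i(Y)\le\sigma/2$. The unused cake creates fewer than $n$ envy-relations, and we ignore it. If $S_{ii}$ exists, player $i$ ends with $\tilde u_i$-value exactly $\tilde u_i(B_i')+\vartheta_i$.

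\subsubsection*{The analysis}

Any $3K$ specified coins are within total variation distance $O(K^2/|\mathcal R|)=O(K/n)\le\eps^{10}$ of independent coins, each made from a uniform atom. Each probability estimate about coins below involves at most $3K$ of them, so we treat them as independent.

Let $k$ be regular. Let $r_k$ be her mean value of a coin, where coins from atoms worth more than $\kappa\sigma$ count as zero. Then $Kr_k=\Theta(\sigma)$. In a sequence of at most $K$ coins, the counted values have total variance $O(\kappa\sigma^2)$, and the uncounted ones have total mean at most $\kappa\sigma$. By the inequalities of Kolmogorov and Markov, except with probability $O(\eps^{10})$, the first $\ell$ coins are worth $\ell r_k\pm\eps^{15}\sigma$ for every $\ell$. So each of the following fails with probability $O(\eps^{10})$.
\begin{enumerate}
\item[(C1)] $u_k(Y)=\Theta(\eps^{11}\sigma)$. In particular, $k$ is active.
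\item[(C2)] For a given $j$ that satisfies the inequality in (c), we have $e_{kj}\le\eps^3$.
\item[(C3)] In a given row, for every $\ell$, each initial segment that ends in the $\ell$th coin has $\tilde u_k$-value $\ell/m\pm O(\eps^4)$.
\end{enumerate}

We now define the scale at which two players $k$ and $i$ disagree. Given $Y$, consider the signed measure $Z_{ki}=\tilde u_k-\tilde u_i$ and the sum of its values on $K$ independent coins. Let $L_{ki}\ge0$ be the least length of a closed interval that contains this sum with probability at least $\eps^4$. A half-open interval of length $L_{ki}$ then has probability at most $\eps^4$. Put
\[
\Lambda_{ki}=\min\{\eps^3,\,5L_{ki}\}.
\]
The next two claims show that margins are usually at least $\Lambda_{ki}$, and that errors are usually at most $\Lambda_{ki}$.

\begin{claim}
\label{cl:margin}
For almost all pairs $(k,i)$ of active regular players, with $j=\pi(i)$,
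\[
e_{kj}\le\eps^3,\qquad e_{ij}\ge-\eps^2,\qquad(\vartheta_k-e_{kj})-(\vartheta_i-e_{ij})\ge\Lambda_{ki}.
\]
\end{claim}

\begin{proof}
Since $\pi$ is a permutation, a property of almost all pairs $(k,j)$ holds for almost all pairs $(k,\pi(i))$. So (C2) gives the first inequality, and we may assume that $k\ne j$. The weight of $f$ is at least that of the identity matrix, and all weights are at most $\eps^3$. Hence $\E\sum_ie_{i\pi(i)}^-\le2\eps^3n$, and the second inequality holds for almost all $i$. If $e_{kj}<-1$, the third follows from $|\vartheta_k-\vartheta_i|\le4\eps$. So assume that $(k,j)$ is allowed.

We first prove the third inequality with $\theta$ in place of $\vartheta$. Write
\[
\Gamma_{kij}(\theta)=(\theta_k-e_{kj})-(\theta_i-e_{ij}).
\]
At most $n/\eps^2$ sampled pairs are at capacity. By~\eqref{eq:cs} and Lemma~\ref{lem:sample}, almost all allowed pairs satisfy $e_{kj}+y_j\le\theta_k$. For these, \eqref{eq:cs} gives $\Gamma_{kij}(\theta)\ge0$, and even $\Gamma_{kij}(\theta)\ge\eps^3$ if $j=i$. It remains to count the pairs with $j\neq i$ and $\Gamma_{kij}(\theta)\in[0,5L_{ki})$.

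Let $\chi_{ki}$ be the largest fraction of the $n$ numbers $Z_{ki}(B_j')$ that lie in one half-open interval of length $5L_{ki}$. Any two of these numbers are at distance less than $5L_{ki}$ with probability $O(\eps^4)$, by the definition of $L_{ki}$. So $\E\chi_{ki}^2=O(\eps^4)$, and $\chi=\sum_{k,i}\chi_{ki}$ has mean $O(\eps^2n^2)$.

Condition on all coins. For arbitrary $\theta\in\mathbb R^n$, let $\varphi_\theta(i,j)$ be the fraction of players $k$ with $\Gamma_{kij}(\theta)\in[0,5L_{ki})$. As a function of $j$, the number $\Gamma_{kij}(\theta)$ is a constant minus $Z_{ki}(B_j')$. Hence $\sum_{i,j}\varphi_\theta(i,j)\le\chi$ for every $\theta$. The function $\varphi_\theta$ is determined by the signs of $2n^3$ affine functions of $\theta$. So Lemma~\ref{lem:sample} applies to all $\theta$ at once, including our dual solution. The expected number of pairs to be counted, over the choice of $\pi$, is at most
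\[
n\sum_{i\ne j}f_{ij}\varphi_\theta(i,j)\le\eps^2n\sum_E\varphi_\theta\le\frac{2\chi}{\eps}+O(\eps^2n^2\log n).
\]
The right-hand side has mean $O(\eps n^2)$.

Finally, we pass from $\theta$ to $\vartheta$. If $\theta_k\le\theta_i$, then $\vartheta_k-\vartheta_i\ge\theta_k-\theta_i$. If $\theta_k>\theta_i$, then for all but $O(\eps n^2)$ pairs the interval $[\theta_i,\theta_k]$ contains a pivot. If the whole interval lies within $2\eps^2$ of this pivot, the difference is unchanged. Otherwise $\vartheta_k-\vartheta_i\ge2\eps^2$, and the margin is at least $2\eps^2-\eps^3-\eps^2\ge\eps^3$.
\end{proof}

We cannot directly control the error at the point that $i$ cuts, since her measure may be concentrated at atypical places. We control it at the point that a random third player would cut.

\begin{claim}
\label{cl:error}
Let $k$ and $i$ be regular. The expected number of regular players $h$ for which $S_{hi}$ exists and $Z_{ki}(S_{hi})>\Lambda_{ki}$ is $O(\eps^2n)$.
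\end{claim}

\begin{proof}
Write $Z=Z_{ki}$ and $L=L_{ki}$. By (C3), $|Z|\le\eps^3$ on all initial segments of the row of $i$, except with probability $O(\eps^{10})$. It remains to prove the bound $5L$.

Given $Y$, let $X$ be the $Z$-value of a coin. By (F4) there is a real number $c$ such that
\[
\E\min\{(X-c)^2/L^2,\,1\}\le\beta,\qquad\text{where }\beta=O(\eps^{-8}/K).
\]
For $L=0$ this is to be read as $\Pr[X\ne c]\le\beta$, which follows by letting the length in (F4) tend to zero. Clip $X$ to $[c-L,c+L]$. This changes it with probability at most $\beta$. The clipped variable has variance at most $\beta L^2$, and we denote its mean by $\mu$. By Kolmogorov's inequality, except with probability $2m\beta=O(\eps^3)$, the sum of the first $\ell$ of $m$ copies of $X$ is within $L$ of $\ell\mu$ for every $\ell$.

The normalization by $Y$ controls $\mu$. If $Y'$ is the union of $m$ fresh coins, then $Z(Y')$ has the sign of
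\[
\frac{u_k(Y')}{u_i(Y')}-\frac{u_k(Y)}{u_i(Y)}.
\]
These two ratios are independent and identically distributed. So, except with probability $O(\eps^2)$ over $Y$, both $Z(Y')\ge0$ and $Z(Y')\le0$ have conditional probability at least $\eps^2>2m\beta$. For such a $Y$, the preceding paragraph forces $|m\mu|\le L$. It follows that $\Pr[|X|>3L]\le\beta$. It also follows that, except with probability $O(\eps^3)$, every initial sequence of whole coins in the row has $|Z|\le2L$.

A segment $S_{hi}$ consists of whole coins and a left part of one more atom. Call a point of an atom \emph{bad} if the part of the atom to its left has $|Z|>3L$. We must show that $S_{hi}$ rarely ends at a bad point. Let $\beta_h$ be the probability that a point drawn from $u_h$ on a uniform atom is bad. By the way coins are made, $\avg_h\beta_h\le2\Pr[|X|>3L]\le2\beta$.

Given everything except $\omega$, the prescribed value of $S_{hi}$ is uniform on an interval of length $\frac14$. So $S_{hi}$ ends at a bad point with probability at most $4u_h(H)/u_h(Y)$, where $H$ is the set of bad points in the row. This bound depends only on $Y$ and the row. For regular $h$, treating the atoms worth more than $\kappa\sigma$ separately gives
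\[
\E[u_h(H)\mid Y]\le m\kappa\sigma\beta_h+m\kappa\sigma n/|\mathcal R| .
\]
The right-hand sides sum to $O(\kappa\sigma n)$ over all $h$. By (C1), and since $\kappa/\eps^{11}=\eps^{29}$, bad endpoints contribute $O(\eps^{10}n)$ to the expectation in the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
It remains to count the envy-relations. Each final portion is some $B_j$ together with a part of $R$. For a player $k$, at most $\eps n$ of these parts are worth more than $u_k(R)/(\eps n)$. A content player keeps $B_k$, so by (b) the content players have $O(\eps n^2)$ envy-relations in expectation.

By (d), we may disregard the players who are neither content nor regular. Almost all regular players $k$ are active and satisfy $0<\vartheta_k-e_{k\pi(k)}\le\frac12+O(\eps)$. By (C3), almost all of them obtain their segment $S_{kk}$. Call these players \emph{served}. A served player $k$ does not envy an inactive player $i$ if $e_{ki}\le\eps^3$, because $\vartheta_k\ge\frac14$. By (C2), this covers almost all such pairs. So only pairs of served players remain.

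For a served player $i$, let $j=\pi(i)$. Let $N_i$ be the set of served players $k$ who envy $i$ although $(k,i)$ satisfies the inequalities of Claim~\ref{cl:margin}. For all other $i$, let $N_i=\emptyset$. If $k\in N_i$, then
\[
0<\vartheta_k-e_{kj}<\tilde u_k(S_{ii}),
\]
so $S_{ki}$ exists and is strictly shorter than $S_{ii}$. Now take $k,h\in N_i$ with $S_{ki}\subseteq S_{hi}$. Then $\tilde u_k(S_{hi})\ge\vartheta_k-e_{kj}$. Since $S_{hi}$ is strictly shorter than $S_{ii}$, positivity gives $\tilde u_i(S_{hi})<\vartheta_i-e_{ij}$. Hence
\[
Z_{ki}(S_{hi})>(\vartheta_k-e_{kj})-(\vartheta_i-e_{ij})\ge\Lambda_{ki}.
\]
Initial segments are nested, so there are at least $|N_i|^2/2$ such pairs $(k,h)$. Summing Claim~\ref{cl:error} over $k$ gives $\E|N_i|^2=O(\eps^2n^2)$. Thus $\E|N_i|=O(\eps n)$, and summing over $i$ completes the proof.
\end{proof}

\subsection{Combining the Stages}
\label{sec:finish}

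\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps'=\min\{\eps/C_1,(\log n)^{-2}\}$ for a large constant $C_1$. If $(n,\eps')$ violates~\eqref{eq:range}, then $n$ is bounded by a fixed polynomial in $1/\eps'$. In this case we run the protocol of Aziz~\cite{Azi26}, which finds an envy-free, and hence proportional, division of the whole cake with $O(n^6\log n)$ queries.

Otherwise, run the protocol of Figure~\ref{fig} with parameter $\eps'$. It is always proportional and makes $n(\eps^{-1}\log n)^{O(1)}$ queries. By Lemmas~\ref{lem:plan}, \ref{lem:prep}, and~\ref{lem:exact}, its expected number of envy-relations is $O(\eps'n^2)\le\eps n^2/8$. So it leaves at most $\eps n^2/4$ of them with probability at least $\frac12$.

Make $\lceil\log_2(2n)\rceil$ independent runs. Except with probability $1/(2n)$, one of them meets this bound. Test each resulting division on $O(\eps^{-1}\log n)$ random pairs, and return the division with the least observed envy. Testing a pair costs at most one query per interval of the division, so the tests stay within the stated budget. By the Chernoff bounds, except with probability $1/(2n)$, every division with at most $\eps n^2/4$ envy-relations shows less envy than every division with more than $\eps n^2$.
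\end{proof}

\section{Related Work and Discussion}
\label{sec:related}

Counting envious pairs goes back to Feldman and Kirman~\cite{FK74}. Lindner and Rothe~\cite{LR09} made this count a design goal for proportional protocols, while Brams, Jones, and Klamler~\cite{BJK11} considered the number of players that a single player may envy. We know of no earlier proportional protocol with $o(n^2)$ queries that leaves $o(n^2)$ envy-relations on arbitrary valuations.

For full envy-freeness, the bound of Aziz and Mackenzie~\cite{AM16} was reduced to a single exponential by Ye and Bai~\cite{YB26}. Polynomial expected bounds are due to Mackenzie and Suzuki~\cite{MS26} and to Farhadi and Hajiaghayi~\cite{FH26}. Aziz~\cite{Azi26} gives the deterministic bound used above, and reports a later bound of $\tilde O(n^5)$ expected queries by Mackenzie and Suzuki. We need his protocol only when $n$ is polynomially bounded in $\eps^{-1}\log n$. At the inexpensive end, Edmonds and Pruhs~\cite{EP06} achieve approximate proportionality with linearly many queries, and a recent preprint~\cite{Lin27} achieves exact proportionality with linearly many expected queries. Those guarantees concern each player's own portion only.

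The work closest to Step~3 is the repair procedure of Mackenzie and Suzuki~\cite{MS26}. It reassigns whole bundles, computes subsidies in the manner of Halpern and Shah~\cite{HS19}, and pays them in cake that is exact for the recipient. It also uses randomness to make margins and errors shrink together with the players' disagreement. That procedure records every endpoint for every player and removes all envy. Step~3 sees only a sparse sample of the pairs. It relies on anticoncentration at a separate scale for each pair, and on the comparison with a third player's cut in Claim~\ref{cl:error}.

Other ingredients have precedents as well. Solving a linear program on sampled constraints is familiar from Clarkson~\cite{Cla95}. The samples in~\eqref{eq:balanced} are a form of the balanced sampling of Deville and Till\'e~\cite{DT04}. Refining intervals while keeping few fractional shares is used by Alon and Graur~\cite{AG21}. Letting players propose random pieces from their own measures appears in~\cite{EP06}. The proof of Theorem~\ref{thm:lower} hides a perturbation in a random arc, as does the quadratic lower bound of~\cite{FH26}.

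\section{Conclusions}
\label{sec:concl}

For randomized protocols with a small error probability, exact proportionality together with almost all envy-free-relations costs only a polylogarithmic factor more than the Even--Paz protocol. Guaranteeing even a constant fraction of these relations on every run takes quadratically many queries.

The result is asymptotic. The exponent $c$ in our proof is large, and we have not tried to optimize it. It remains open whether $n\eps^{-1}(\log n)^{O(1)}$ queries suffice in the range covered by Theorem~\ref{thm:lower}. Our guarantee also concerns only the total number of envy-relations, so a few players may envy almost everyone. A natural next goal is a balanced version, in which a near-linear number of queries leaves every player envious of at most $\eps n$ others.

\end{document}
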